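# On the Threshold of the Projection Heuristic for Gaussian Points and Very Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakagawa, Watabe and Sabu proposed a heuristic for the smallest enclosing circle and the channel capacity. It computes the equidistant point of the given points, deletes the point whose barycentric coordinate is most negative, and repeats. We ask how many random points it can handle exactly. For $m$ independent standard Gaussian points in $\mathbb R^n$ and fixed $\varepsilon>0$, we prove that as $n\to\infty$ the probability of a correct output tends to 1 if $m\le(1/2-\varepsilon)n$, and to 0 if $(1/2+\varepsilon)n\le m\le n+1$. The heuristic therefore breaks down while the points are still in general position. The proof uses a group of rotations that act on the points separately and preserve the sequence of deletions. The same threshold holds for channels whose rows are Gaussian perturbations of the uniform distribution, when the size of the perturbation tends to 0 before the alphabets grow.

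## 1 Introduction

The center of a smallest enclosing circle is equidistant from the points that support it. Likewise, the capacity-achieving output distribution of a channel has the same divergence from every row used with positive probability. In both problems the difficulty is to find the support. The heuristics HS and HC of Nakagawa, Watabe and Sabu [1] search for it by deletions alone, so a single wrong deletion spoils the answer.

In [1], HS was tested on up to ten random points in a cube. It succeeded in at least 98.5% of the trials whenever $m\le n+1$, and its lower rates elsewhere were attributed to having many points in a low dimension. This suggests a question. Is HS correct for typical points in general position when the dimension is large?

We answer this for Gaussian points. With high probability HS is correct for $m\le(1/2-\varepsilon)n$ (Theorem 1) and incorrect for $(1/2+\varepsilon)n\le m\le n+1$ (Theorem 2). If only the $n^{2/3}$ points of largest norm are kept at the start, it is correct with high probability for all $m\le n+1$ (Theorem 3).

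Informally, the constant $1/2$ arises as follows. Up to a common shift, the $i$th barycentric coordinate is $sz_i+\sigma g_i$, where $z_i$ is the standardized squared norm of the point and $g_i$ is Gaussian noise. Initially $n\sigma^2\approx m(s^2+\sigma^2)$, so $\sigma<s$ exactly when $m<n/2$. The support has about $\sqrt n$ points. Most of them have $z_i\approx\sqrt{\log n}$, and the smallest $g_i$ among them is about $-\sqrt{\log n}$. The main work is to control the noise through linearly many deletions, each of which depends on all the data.

Chapter 2 gives the geometry, Chapter 3 treats Gaussian points, and Chapter 4 transfers the result to very noisy channels.

### 1.1 Related works

Removing inputs with negative weights goes back to Muroga [2]. Exact algorithms for the smallest enclosing circle, such as [3], [4], insert points as well as remove them. Henze and Klatt [5] study smallest enclosing balls of random points in fixed dimension.

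Hayashi [6] gives an analytical method for the capacity. Theorem 2 of its arXiv version asserts that, for linearly independent rows, all inputs with negative weights can be discarded. This would make HC always correct in general position. Example 1, transferred to channels in Chapter 4, shows that the assertion does not hold in that generality.

The closest threshold result that we know concerns support vector machines. For $m$ Gaussian samples, the unconstrained dual solution already has the correct signs above the threshold $n\sim2m\log m$ [7], [8]. That result decides whether any deletion is needed, whereas we follow all the deletions. Backward elimination in regression is known to be exact when the residual is sufficiently small [9], [10]. We assume no such margin, and the right-hand side of our linear system is itself a function of the matrix.

We borrow three ideas. Forcing chosen points onto the sphere is from Welzl [3]. The leave-one-out test in Lemma 5 is like that in [7]. Using the invariance that Gaussian data retain after an algorithm has acted is the idea of the conditioning method [11], [12]. We have not seen the invariance of Lemma 2 used before.

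### 1.2 Channel matrix and channel capacity

The capacity of a channel with rows $W^1,\dots,W^m$ is $\min_Q\max_iD(W^i\|Q)$, where $D$ is the Kullback-Leibler divergence. An input distribution $\lambda$ is optimal if and only if every $i$ with $\lambda_i>0$ maximizes $D(W^i\|\sum_j\lambda_jW^j)$ [13].

### 1.3 Smallest enclosing circle

As in [1], a circle means a sphere in $\mathbb R^n$. Let $P^1,\dots,P^m$ be in general position, that is, affinely independent, with $2\le m\le n+1$. Put
$$f(\lambda)=\sum_i\lambda_i\|P^i\|^2-\Big\|\sum_i\lambda_iP^i\Big\|^2 .$$
This function has a unique maximizer $\lambda^*$ among probability vectors. The smallest enclosing circle has center $Q^*=\sum\lambda_i^*P^i$ and squared radius $R_*^2=f(\lambda^*)$. By the Kuhn-Tucker condition, a probability vector $\lambda$ equals $\lambda^*$ if and only if every $P^i$ with $\lambda_i>0$ is a farthest point from $\sum_j\lambda_jP^j$. We call $S_*=\{i:\lambda_i^*>0\}$ the *support*.

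## 2 Problem of smallest enclosing circle in the Euclidean space

### 2.1 Equidistant point and the algorithm HS

Write $[r]=\{1,\dots,\lfloor r\rfloor\}$. For $S\subset[m]$, let $Q^S$ be the point in the affine hull of $\{P^i:i\in S\}$ that is equidistant from these points, and let $R_S$ be the common distance. Let $\lambda^S\in\mathbb R^m$ be its barycentric coordinate, with zeros outside $S$. Then $R_S^2=f(\lambda^S)$.

**Algorithm HS.** Start from $S_0=[m]$. If $\lambda^{S_t}$ has a negative component, delete the index of the smallest component to obtain $S_{t+1}$. Otherwise stop and output $Q^{S_t}$.

Ties are broken by index, and $S_{t+1}=S_t$ after the algorithm stops. We write $\lambda^t,Q^t,R_t$ for the quantities belonging to $S_t$, $0\le t\le m$. The lifting step of [1] serves only to produce general position, so we omit it.

**Example 1.** Let $P^1=(9,0,0)$, $P^2=(-9,0,0)$, $P^3=(0,6,0)$ and $P^4=(8,3,1)$. Then $Q^*=0$ and $S_*=\{1,2\}$. However,
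$$Q^0=(0,-15/4,31/4),\qquad\lambda^0=(-329,167,-324,558)/72 .$$
So HS deletes the support point $P^1$.

We call a time $t$ *safe* if $S_*\subset S_t$.

**Lemma 1.** (a) If $S'\subset S$, then $Q^{S'}$ is the projection of $Q^S$ onto the affine hull of $S'$, and $\|Q^S-Q^{S'}\|^2=R_S^2-R_{S'}^2$.

(b) HS outputs $Q^*$ if and only if every time is safe.

**Proof:** Part (a) follows from the Pythagorean theorem. For (b), let $S$ be the final set. By the Kuhn-Tucker condition, $Q^S$ is the center of the smallest circle enclosing $S$. This is $Q^*$ if $S\supset S_*$. Conversely, $Q^S=Q^*$ implies $\lambda^S=\lambda^*$, and so $S\supset S_*$. □

### 2.2 Protected points and rotations

Fix $A\subset[m]$. The *protected run* $S_0^A,S_1^A,\dots$ is defined like HS, except that only the components outside $A$ are examined. The *protected support* $S_*^A$ is the unique $S\supset A$ with
$$\lambda_j^S>0\quad(j\in S\setminus A),\qquad\|P^j-Q^S\|\le R_S\quad(j\in[m]).$$
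It exists and is unique, because these are the Kuhn-Tucker conditions for maximizing the strictly concave quadratic $f$ subject to $\sum\lambda_j=1$ and $\lambda_j\ge0$ for $j\notin A$. The definitions give
$$A\subset S_t\ \Rightarrow\ S^A_{t'}=S_{t'}\ \text{ for all }t'\le t,\qquad A\subset S_*\ \Rightarrow\ S_*^A=S_* .\tag{1}$$

Define the linear subspace
$$V_A=\Big\{\sum_{i\in A}a_iP^i:\ \sum_{i\in A}a_i=0,\ \sum_{i\in A}a_i\|P^i\|^2=0\Big\}.$$
If $|A|\ge2$ and the norms are distinct, its dimension is $|A|-2$.

**Lemma 2.** We have $Q^S\perp V_A$ for every $S\supset A$. For each $j\notin A$, choose an orthogonal map $O_j$ that fixes $V_A^\perp$ pointwise, and replace $P^j$ by $O_jP^j$. The points remain in general position, and for every $S\supset A$ the following are unchanged:
$$Q^S,\qquad R_S,\qquad\|P^j-Q^S\|\ \ (j\in[m]),\qquad\lambda_j^S\ \ (j\notin A).$$
In particular, the protected run and the protected support are unchanged.

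**Proof:** The quantity $2\langle P^i,Q^S\rangle-\|P^i\|^2$ is constant on $A$, so $Q^S\perp V_A$. Hence $O_j$ fixes $Q^S$ and preserves distances to it.

The displacement $O_jP^j-P^j$ lies in $V_A$, which is parallel to the affine hull of $A$. Thus the affine hull of each $S\supset A$ is unchanged. It follows that general position is preserved and that $Q^S$ is still the equidistant point. Finally, each displacement is a combination of the points of $A$ with coefficients summing to 0. Expressing $Q^S$ in the new points therefore changes only the coefficients on $A$. □

## 3 The algorithm HS for Gaussian points

Let the points be independent with law $N(0,I_n)$, and let $p(m,n)$ be the probability that HS outputs $Q^*$.

Almost surely the points are in general position, and for each $S$ with $|S|\ge3$ the numbers $\lambda_i^S$, $i\in S$, are nonzero and distinct. Since these are rational functions of the points, one example suffices to prove this. For a simplex congruent to one with orthogonal vertices of lengths $r_i$, we have $\lambda_i=1/2-b/r_i^2$ with $b>0$. Take distinct $r_i$ near 1.

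We may therefore relabel the points in decreasing order of norm. Their directions remain independent, uniform, and independent of the norms. Put
$$\ell=\log n,\qquad z_i=\frac{\|P^i\|^2-n}{\sqrt{2n}},\qquad G=(\langle P^i,P^j\rangle)_{i,j},\qquad v(S)=\sum_{i\in S}(z_i-\bar z_S)^2 .$$
A bar with subscript $S$ denotes an average over $S$, and $G_S$ and $x_S$ denote restrictions to $S$. Non-integer indices are rounded down.

Throughout, $m=m(n)\le n+1$, and "w.h.p." means with probability tending to 1 as $n\to\infty$. The constants $c,C>0$ may change from line to line and may depend on fixed parameters. All error terms are uniform in the indices and times involved.

### 3.1 Gram matrix, norms and support

**Lemma 3.** Fix $\delta>0$. W.h.p. the following hold, where (c) and (d) assume $m>n^{0.49}$.

(a) $\|G\|\le Cn$, and $\|G_S/n-I\|\le C\sqrt{|S|\ell/n}$ whenever $|S|\le n^{2/3}$.

(b) $G_S\succeq cnI$ whenever $|S|\le(1-\delta)n$.

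(c) $\max_i|z_i|\le2\sqrt\ell$. For $n^{0.05}\le r\le m/2$, we have $z_r=\sqrt{2\log(m/r)}+o(\sqrt\ell)$ and $v([r])\ge cr/\ell$.

(d) $v(S)\ge cm$ whenever $|S|\ge\delta m$. For a fixed continuous $\psi$ of at most quadratic growth, $m^{-1}\sum_i\psi(z_i)=\mathbb E\psi(Z)+o(1)$, where $Z\sim N(0,1)$.

**Proof:** The $\min(r,n)$ singular values of an $r\times n$ standard Gaussian matrix lie within $\sqrt r+y$ of $\sqrt n$, except with probability $2e^{-y^2/2}$ [14, Theorem II.13]. This gives (a), using $y=\sqrt n$ for $G$, and $y=3\sqrt{r\ell}$ with a union bound for sets of size $r$.

For $2\le r\le n$, the smallest singular value is at most $y$ with probability at most $(ey\sqrt n/(n-r+1))^{n-r+1}$ [15, Proposition A.3]. For $r\le(1-\delta)n$ and $y=c\sqrt n$ with $c$ small, this is at most $4^{-n}$. A union bound gives (b).

Let $\Psi$ and $\Psi_0$ be the upper tail functions of $(\chi_n^2-n)/\sqrt{2n}$ and $Z$. Cramér's moderate deviation theorem gives $\Psi(y)/\Psi_0(y)\to1$ uniformly for $y\le2\sqrt\ell$, and likewise for the lower tails. This bounds $\max|z_i|$. The numbers $\Psi(z_r)$ are uniform order statistics, so Chernoff's bound gives $\Psi_0(z_r)=(1+o(1))r/m$ for all $r\ge n^{0.04}$. The formula for $z_r$ follows. Since $|(\log\Psi_0)'|\le C\sqrt\ell$ on the relevant range, we also get $z_{r/4}-z_{r/2}\ge c/\sqrt\ell$. This bounds $v([r])$.

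The last claim of (d) follows from Chebyshev's inequality and the central limit theorem, as the fourth moments are bounded. The empirical distribution of the $z_i$ thus tends to $N(0,1)$. Every interval of length $\delta/2$ then contains at most $\delta m/2$ of them, which bounds $v(S)$. □

We assume $m>n^{0.49}$ until the end of Section 3.2. By (c), for fixed $0.05\le\beta<\beta'$ with $n^{\beta'}\le m/2$,
$$z_{n^\beta}-z_{n^{\beta'}}\ge\tfrac12(\beta'-\beta)\sqrt\ell .\tag{2}$$
Put $F=[n^{0.4}]$. By Cauchy–Schwarz and (c), for all $a,b\in\mathbb R$ and $i\in[m]$,
$$(a+bz_i)^2\le\Big(\frac1{|F|}+\frac{(z_i-\bar z_F)^2}{v(F)}\Big)\sum_{j\in F}(a+bz_j)^2\le\frac{C\ell^2}{n^{0.4}}\sum_{j\in F}(a+bz_j)^2 .\tag{3}$$

**Lemma 4.** Fix $\delta>0$. W.h.p. $\|\lambda^S\|^2\ge c\,v(S)/n$ for every $S$. Moreover, whenever $S'\subset S$ and $|S|\le(1-\delta)n$,
$$R_S^2\le Cn,\qquad\|\lambda^S-\lambda^{S'}\|^2\le\frac Cn\|Q^S-Q^{S'}\|^2=\frac Cn(R_S^2-R_{S'}^2).$$

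**Proof:** Equidistance means that
$$(G\lambda^S)_i=\sqrt{n/2}\,z_i+\text{const}\qquad(i\in S).\tag{4}$$
The first claim follows from $\|G\|\le Cn$. For $\lambda=\lambda^S$, Lemma 3(b),(d) give
$$R_S^2=n+\sqrt{2n}\,\lambda\cdot z-\lambda^{\mathsf T}G\lambda\le n+Cn\|\lambda\|-cn\|\lambda\|^2\le Cn .$$
The last claim follows from Lemmas 3(b) and 1(a). □

**Lemma 5.** W.h.p. $F\subset S_*$. If $m>n^{2/3}$ and $0.4\le\beta<1/2<\beta'\le0.6$ are fixed, then w.h.p. $[n^\beta]\subset S_*\subset[n^{\beta'}]$.

**Proof:** For each $i$, let $Q,R,\lambda$ be the center, radius and optimal weights for the points other than $P^i$. Then $i\in S_*$ if and only if
$$D_i:=n+\sqrt{2n}\,z_i+\|Q\|^2-2\langle P^i,Q\rangle-R^2>0 .$$

Outside its $\lfloor n/2\rfloor$ largest entries, the probability vector $\lambda$ has norm at most $C/\sqrt n$. So Lemma 3(a),(b) give $\|Q\|\ge c\sqrt n\|\lambda\|-C$. For $r\le\min(m,\sqrt n/\ell)$ we also have $\lambda\cdot z\le z_r+4n^{1/4}\|\lambda\|$. Substituting into $R^2=n+\sqrt{2n}\,\lambda\cdot z-\|Q\|^2$ yields
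$$R^2+\tfrac12\|Q\|^2\le n+\sqrt{2n}\,z_r+C\sqrt n .\tag{5}$$
Evaluating $f$ at the uniform weights on $[r']\setminus\{i\}$ yields
$$R^2\ge n+\sqrt{2n}\,z_{r'}-Cn/r' .\tag{6}$$

With $r=r'=n^{0.45}$ we get $\|Q\|^2\le Cn^{0.55}$. The direction of $P^i$ is independent of $Q$, so w.h.p. $|\langle P^i,Q\rangle|\le C\sqrt\ell\,\|Q\|=o(\sqrt n)$ for all $i$. By (5),
$$D_i\ge\sqrt{2n}(z_i-z_r)-C\sqrt n .$$
Now (2) proves both lower inclusions, with $r=n^{0.45}$ and $r=n^{\beta/2+1/4}$ respectively.

If $m>n^{2/3}$, take $r=\sqrt n/\ell$ and $r'=\sqrt n$. Then $z_r-z_{r'}=o(\sqrt\ell)$, so (5) and (6) give $\|Q\|^2=o(\sqrt{n\ell})$. Hence $D_i\le\sqrt{2n}(z_i-z_{\sqrt n})+o(\sqrt{n\ell})$, which is negative for $i>n^{\beta'}$ by (2). □

### 3.2 Signal and noise in the barycentric coordinate

Put $k=\lfloor n^{0.1}\rfloor$ and $B=[k]$. For $x\in\mathbb R^m$, let $u(x)$ and $s(x)$ minimize $\sum_{j\in B}(x_j-u-sz_j)^2$. For every $i\in[m]$ define the residual
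$$\rho_i(x)=x_i-u(x)-s(x)z_i=w^i\cdot x .$$
The vector $w^i$ depends only on the norms, is supported on $B\cup\{i\}$, and is orthogonal to $\mathbf 1$ and $z$. With $e_i$ the $i$th unit vector, the least squares formulas and Lemma 3(c) give
$$\|w^i-e_i\|^2=\frac1k+\frac{(z_i-\bar z_B)^2}{v(B)}\le\frac{C\ell^2}k,\qquad|s(x)|\le C\sqrt{\ell/k}\,\|x\| .\tag{7}$$

Let $A\supset B$ be a deterministic set with $|A|\le\sqrt n$, and let $\Pi$ be the projection onto $V_A$. Let $\mathcal F_A$ be the $\sigma$-field generated by $P^i$ for $i\in A$, and by $P^j-\Pi P^j$ and $r_j=\|\Pi P^j\|$ for $j\notin A$. All norms are $\mathcal F_A$-measurable. Given $\mathcal F_A$, the vectors $\theta_j=\Pi P^j/r_j$ are independent and uniform on the unit sphere of $V_A$.

Call a random vector $x\in\mathbb R^m$ *$A$-adapted* if $x_{A^c}$ is $\mathcal F_A$-measurable and $\sum_jx_jP^j\perp V_A$. By Lemma 2, this holds for the coordinate of the protected run at any $\mathcal F_A$-measurable time, for the coordinate of $S_*^A$, and for differences of these.

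Let $\mathcal E_A\in\mathcal F_A$ be the event that (7) holds and $\|G_A/n-I\|\le C\sqrt{|A|\ell/n}$. W.h.p. all the events $\mathcal E_A$ occur.

**Lemma 6.** Let $x$ be $A$-adapted. On an extension of the probability space there are random variables $\omega$ and $(\xi_i)_{i\in A}$ with the following properties.

(a) $\mathbb P(|\omega-1|>n^{-c})\le e^{-n^c}$.

(b) Given $\mathcal F_A$, the vector $\xi$ is centered Gaussian. On $\mathcal E_A$, each entry of its covariance matrix is within $n^{-c}$ of the corresponding entry of $I$.

(c) On $\mathcal E_A$, for all $i\in A$,
$$\big|\sqrt n\,\rho_i(x)-\omega\|x_{A^c}\|\xi_i\big|\le C\sqrt{|A|\ell}\,\|x_A\| .\tag{8}$$

**Proof:** Put $X^i=\sum_jw_j^iP^j\in V_A$ and $Y=\sum_{j\notin A}x_jr_j\theta_j$. Since $\langle X^i,\sum_jx_jP^j\rangle=0$,
$$n\rho_i(x)=-\langle X^i,Y\rangle-(w^i_A)^{\mathsf T}(G_A-nI)x_A .\tag{9}$$
Condition on $\mathcal F_A$, and put $d=|A|-2$ and $y=d^{-1/4}$. Suppose first that $x_{A^c}\ne0$. The vector $Y$ is spherically symmetric in $V_A$, and we show that its length is concentrated.

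Rescale the coefficients $x_jr_j$ to numbers $b_j$ with $\sum b_j^2=1$, and let $Y_j$ be the partial sums of $\sum b_j\theta_j$. Then $\|Y_j\|^2-\sum_{h\le j}b_h^2$ is a martingale with increments $2b_j\langle\theta_j,Y_{j-1}\rangle$. Stop it when its absolute value exceeds $y$. Until then $\|Y_j\|^2\le2$. Since $\mathbb Ee^{\langle\theta_j,a\rangle}\le e^{\|a\|^2/(2d)}$, the stopped increments are conditionally sub-Gaussian with variance parameters $8b_j^2/d$. The probability of stopping is therefore at most $2e^{-dy^2/16}$.

Take an independent $\chi>0$ with $\chi^2\sim\chi_d^2$, and put
$$\gamma=-\chi\frac{Y}{\|Y\|},\qquad\omega=\frac{\|Y\|}{\chi\|x_{A^c}\|},\qquad\xi_i=\frac{\langle X^i,\gamma\rangle}{\sqrt n}.$$
Then $\gamma$ is conditionally standard Gaussian in $V_A$. If $x_{A^c}=0$, take any such $\gamma$ and $\omega=1$.

Unconditionally, $r_j^2/\|P^j\|^2$ has the law of $\chi_d^2/(\chi_d^2+\chi_{n-d}^2)$ with independent summands. By chi-square tail bounds, $\chi$ and all the $r_j$ equal $\sqrt d(1+O(y))$, except with probability $e^{-n^c}$. Together with the martingale bound this proves (a). The covariance of $\xi_i$ and $\xi_j$ is $(w_A^i)^{\mathsf T}G_Aw_A^j/n$, which gives (b). Dividing (9) by $\sqrt n$ gives (c). □

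In the next lemma the symbol $*$ also counts as a safe time.

**Lemma 7.** W.h.p. the following holds for all safe $t,t'$. Let $(x,J)$ be either $(\lambda^t,S_t)$ or $(\lambda^t-\lambda^{t'},S_t\cap S_{t'})$. Then for all $i\in J$,
$$|x_i|\le n^{-1/6}\|x\|,\qquad|\rho_i(x)|\le3\sqrt{\ell/n}\,\|x\| .$$

**Proof:** For each $i,t,t'$, apply Lemma 6 with $A=B\cup\{i\}$ to the protected version of $x$. There are $O(n^3)$ choices, and $\mathbb P(\mathcal E_A,\ |\xi_i|>2.6\sqrt\ell)\le n^{-3.3}$. So w.h.p. $|\xi_i|\le2.6\sqrt\ell$ and $|\omega-1|\le n^{-c}$ for all choices.

Suppose that the times are safe and $i\in J$. Lemma 5 gives $B\subset F\subset J$, so by (1) the protected version equals $x$. Inequality (8) first gives the crude bound $|\rho_i(x)|\le n^{-0.4}\|x\|$ on $J$. Hence
$$\sum_{j\in F}(u(x)+s(x)z_j)^2\le4\|x\|^2,$$
and (3) proves the first claim. The right side of (8) is now at most $Ck\sqrt\ell\,n^{-1/6}\|x\|\le n^{-c}\|x\|$. This proves the second claim. □

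At time $t$, put
$$N=|S_t|,\quad u=u(\lambda^t),\quad s=s(\lambda^t),\quad\sigma=\|\lambda^t\|/\sqrt n,\quad g_i=\rho_i(\lambda^t)/\sigma .$$
We write $s_t$ and $g_i^t$ when the time matters. The coordinates sum to 1, so for $i\in S=S_t$,
$$\lambda_i^t=u+sz_i+\sigma g_i=\frac1N+s(z_i-\bar z_S)+\sigma(g_i-\bar g_S).\tag{10}$$
At safe times, $|g_i|\le3\sqrt\ell$ on $S_t$ by Lemma 7. The deletions bias the distribution of the surviving pairs $(z_i,g_i)$. The next lemma bounds it from above by a Gaussian measure, which is all that we need.

**Lemma 8.** Fix $\varphi:\mathbb R^2\to[0,\infty)$ with $|\varphi(a)-\varphi(b)|\le C(1+\|a\|+\|b\|)\|a-b\|$. Put $\mu=\mathbb E\varphi(Z,Z')$, where $Z,Z'$ are independent standard normal variables. W.h.p., at every safe time,
$$\sum_{i\in S_t}\varphi(z_i,g_i^t)\le m(\mu+o(1)).$$

**Proof:** Fix $\eta>0$ and put $\psi(z)=\mathbb E\varphi(z,Z')$. Let $\mathcal H$ be the event $\sum_i\psi(z_i)\le m(\mu+\eta)$. Let $\mathcal G$ be the event that $\mathcal H$, all $\mathcal E_A$, and the conclusions of Lemmas 3, 5 and 7 hold. Then $\mathbb P(\mathcal G)\to1$.

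Fix $t$. For $i\notin B$, put $y_i=\varphi(z_i,g_i^t)$ if $\mathcal G$ occurs, $t$ is safe and $i\in S_t$. Otherwise put $y_i=0$. Then $0\le y_i\le C\ell$.

Let $q=\lceil\ell^2\rceil$, take $J\subset[m]\setminus B$ with $|J|=q$, and apply Lemma 6 to the protected run at time $t$ with $A=B\cup J$. On $\mathcal E_A$, let $\Sigma$ be the conditional covariance of $\xi_J$ and put $\xi'=\Sigma^{-1/2}\xi_J$. Given $\mathcal F_A$, the components of $\xi'$ are independent standard normal variables.

Suppose that $\prod_{i\in J}y_i\ne0$ and $|\omega-1|\le n^{-c}$. Then $A\subset S_t$, so the two runs agree at time $t$. Lemma 7 and (8) give $g_i^t=\xi_i+O(n^{-c})$ on $J$. Since $\|\Sigma-I\|\le qn^{-c}$, we also have $g_i^t=\xi_i'+O(n^{-c})$, with a smaller $c$. Thus $y_i\le\varphi(z_i,\xi_i')+\eta$ on $J$. It follows that
$$\mathbb E\prod_{i\in J}y_i\le\mathbb E\Big[1_{\mathcal H}\prod_{i\in J}(\psi(z_i)+\eta)\Big]+(C\ell)^qe^{-n^c}.$$

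Let $H$ be the sum of $y_{i_1}\cdots y_{i_q}$ over ordered tuples of distinct indices. Summing the last bound gives $\mathbb EH\le(m(\mu+2\eta))^q+1$. On the other hand, if $\sum y_i\ge m(\mu+4\eta)$, then
$$H\ge\Big(\sum y_i-Cq\ell\Big)^q\ge(m(\mu+3\eta))^q .$$
By Markov's inequality this has probability at most $2e^{-c\ell^2}$, so we can take a union bound over $t$. The indices in $B$ contribute $O(k\ell)=o(m)$, and $\eta$ is arbitrary. □

Put
$$M_t=\sum_{i\in S_t}\begin{pmatrix}z_i^2&z_ig_i\\z_ig_i&g_i^2\end{pmatrix}.$$
Apply Lemma 8 to $(az+bg)^2$ for $(a,b)$ in an arbitrarily fine finite net of the unit circle. W.h.p., at every safe time,
$$M_t\preceq(1+o(1))\,mI .\tag{11}$$

### 3.3 Situation 1 [At most $n^{2/3}$ points remain.]

Near the end of the run, some support points have very small coordinates. We therefore compare $\lambda^t$ directly with $\lambda^*$.

**Lemma 9.** Let $2\le m\le n+1$. W.h.p. HS deletes no support point at any safe time with $N\le n^{2/3}$.

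**Proof:** Suppose that $i\in S_*$ is deleted at such a time. Regard $x=\lambda^t-\lambda^*$ as a vector on $S=S_t$. Then $x\ne0$ and $x\perp\mathbf 1$.

All points of $S$ are at distance $R_t$ from $Q^t$. They are within distance $R_*$ of $Q^*$, with equality on $S_*$. Subtracting the squared distances shows that, for some $b$, we have $(G_Sx)_j/n\le b$ on $S$, with equality on $S_*$. Put $h=(I-G_S/n)x$. Then
$$x_j-b\le h_j\ \ (j\in S),\qquad x_j-b=h_j\ \ (j\in S_*),\qquad\|h\|\le C\sqrt{N\ell/n}\,\|x\| .\tag{12}$$

Let $\Delta=\max_{j\in S_*}|x_j-b|$. We claim that $\sqrt N\Delta=o(\|x\|)$. If $m\le n^{0.49}$, this follows from $\Delta\le\|h\|$. Otherwise $F\subset S_*$, and on $F$ we have
$$u(x)-b+s(x)z_j=h_j-\rho_j(x).$$
By (12) and Lemma 7, the right side has norm at most $C\sqrt\ell\,n^{-1/6}\|x\|$ on $F$. So (3) and Lemma 7 give $\Delta\le C\ell^{3/2}n^{-11/30}\|x\|$. The claim follows because $\sqrt N\le n^{10/30}$.

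The deleted coordinate is the smallest one. Hence for $j\in S\setminus S_*$,
$$x_j=\lambda_j^t\ge\lambda_i^t\ge x_i\ge b-\Delta .$$
Together with (12), this gives $|x_j-b|\le\Delta+|h_j|$ on all of $S$. Since $x\perp\mathbf 1$,
$$\|x\|\le\|x-b\mathbf 1\|\le\sqrt N\Delta+\|h\|=o(\|x\|),$$
which is a contradiction. □

### 3.4 Situation 2 [$m\le(1/2-\varepsilon)n$.]

In this section and the next, fix $0<\varepsilon<1/2$ and put
$$\kappa=\sqrt{(1-\varepsilon)/(1+\varepsilon)}<1 .$$
In the following two lemmas we assume $n^{2/3}<m\le(1/2-\varepsilon)n$. Call a safe time *early* if $N>n^{2/3}$. The early times form an initial interval.

**Lemma 10.** There is a constant $\delta>0$ such that w.h.p., at every early time, $0<\sigma\le\kappa s$, and moreover $\sigma\le s/400$ if $N\le\delta n$.

**Proof:** (I) *Size of $s$.* Since $F\subset S_t$, Lemma 4 gives $\|\lambda^t\|^2\ge cn^{-0.6}/\ell$. Thus $1/N=o(\|\lambda^t\|^2)$, and
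$$(1-o(1))n\sigma^2=\sum_{i\in S_t}\Big(\lambda_i^t-\frac1N\Big)^2\le\sum_{i\in S_t}(sz_i+\sigma g_i)^2\le\|M_t\|(s^2+\sigma^2).\tag{13}$$
By (11), $\sigma^2\le\frac{1-\varepsilon}2(s^2+\sigma^2)$. This says that $\sigma\le\kappa|s|$.

For fixed $K$, Lemma 8 gives
$$\operatorname{tr}M_t\le KN+m\big(\mathbb E(Z^2+Z'^2-K)_++o(1)\big).$$
Choose $K$ large and then $\delta$ small, so that this is at most $10^{-6}n$ when $N\le\delta n$. Then (13) gives $\sigma\le|s|/400$. It remains to prove $s>0$.

(II) *Sign at time 0.* Write $\lambda=\lambda^0$ and $\bar z=\bar z_{[m]}$. Taking the inner product of (4) with $\lambda-\mathbf 1/m$ gives
$$\sqrt{n/2}\sum_i\lambda_i(z_i-\bar z)\ge cn\|\lambda\|^2-Cn\|\lambda\|/\sqrt m\ge\tfrac c2n\|\lambda\|^2 .$$
Lemmas 4 and 3(d) give $\|\lambda\|\ge c\sqrt{m/n}$. Hence
$$s\,v([m])+\sigma\sum_ig_i(z_i-\bar z)=\sum_i\lambda_i(z_i-\bar z)\ge cm\sigma .$$
Since $\sum z_i^2=(1+o(1))m$, inequality (11) forces $\sum z_ig_i=o(m)$. Also $\bar z=o(1)$ and $\sum|g_i|=O(m)$. The second term on the left is therefore $o(m\sigma)$, and $s_0>0$.

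(III) *Sign at later times.* Suppose that $t+1$ is early and that $j$ is deleted at time $t$. Since $\lambda_j^t<0$, (10) and (I) give $|\lambda_j^t|\le10\sqrt\ell\,|s_t|$. The point $Q^t+\lambda_j^t(P^1-P^j)$ lies in the affine hull of $S_{t+1}$. So Lemmas 1(a) and 4 give $\|\lambda^t-\lambda^{t+1}\|\le C|\lambda_j^t|$. By (7),
$$|s_{t+1}-s_t|\le C\ell k^{-1/2}|s_t|<|s_t| .$$
Thus the sign never changes. □

A union bound over all times would lose the sharp constant in the lower tail of $g_i^t$. The Pythagorean theorem lets us use only $\ell^2$ times.

**Lemma 11.** Fix $\delta>0$ and $\beta\in(1/2,0.55]$. W.h.p., at every safe time with $N>\delta n$,
$$g_i^t\ge-(\sqrt{2\beta}+o(1))\sqrt\ell\qquad\text{for all }i\in S_t\cap[n^\beta].$$

**Proof:** For $i\in[n^\beta]$ and $h\in[\ell^2]$, put $A=B\cup\{i\}$. Let $t(i,h)$ be the first time at which the squared radius in the protected run is at most $hn/\ell$, or 0 if there is no such time. By Lemma 2 it is $\mathcal F_A$-measurable. Apply Lemma 6 to the protected coordinate at this time. A union bound over the at most $n^\beta\ell^2$ pairs shows that w.h.p., for all of them,
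$$\omega=1+o(1),\qquad\xi_i\ge-(\sqrt{2\beta}+o(1))\sqrt\ell .$$

Now take $t$ and $i$ as in the statement. Put $h=\lceil\ell R_t^2/n\rceil$, which is at most $\ell^2$ by Lemma 4, and put $t'=t(i,h)$. By (1) the two runs agree up to time $t$. Thus $t'\le t$ and $R_{t'}^2-R_t^2\le n/\ell$. Inequality (8) and Lemma 7 give the asserted bound for $g_i^{t'}$.

By Lemmas 4 and 3(d), $\|\lambda^t-\lambda^{t'}\|\le C/\sqrt\ell$ and $\|\lambda^t\|\ge c$. Hence $\|\lambda^{t'}\|=(1+o(1))\|\lambda^t\|$. Finally, Lemma 7 gives
$$g_i^t\|\lambda^t\|-g_i^{t'}\|\lambda^{t'}\|=\sqrt n\,\rho_i(\lambda^t-\lambda^{t'})=O(1),$$
so the bound passes to $g_i^t$. □

**Theorem 1.** *For fixed $\varepsilon>0$ and $2\le m\le(1/2-\varepsilon)n$ independent standard Gaussian points in $\mathbb R^n$, we have $p(m,n)\to1$ as $n\to\infty$.*

**Proof:** By Lemmas 1(b) and 9, we may assume $m>n^{2/3}$, and it suffices to show that $\lambda_i^t>0$ for all $i\in S_*$ and all early $t$. Choose $\beta\in(1/2,0.55]$ with $\kappa^2\beta<1-\beta$. By Lemma 5, $S_*\subset[n^\beta]$. Take $\delta$ from Lemma 10 and write $S=S_t$.

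*Case 1: $N\le\delta n$.* At most a fraction $n^{-1/15}$ of $S$ lies in $[n^{0.6}]$, so $\bar z_S\le z_{n^{0.6}}+o(1)$. By (2), $z_i-\bar z_S\ge\sqrt\ell/50$. Now (10) gives
$$\lambda_i^t\ge s\sqrt\ell\,(1/50-6/400)>0 .$$

*Case 2: $N>\delta n$.* By (11), $\bar z_S$ and $\bar g_S$ are $O(1)$. Since $m>\delta n$, Lemma 3(c) gives $z_i\ge(\sqrt{2(1-\beta)}-o(1))\sqrt\ell$. By (10) and Lemmas 10 and 11,
$$\lambda_i^t\ge s\sqrt\ell\,\big(\sqrt{2(1-\beta)}-\kappa\sqrt{2\beta}-o(1)\big)>0 .\qquad\square$$

### 3.5 Situation 3 [$(1/2+\varepsilon)n\le m\le n+1$.]

While few points have been deleted, the upper bound of Lemma 8 also yields a lower bound. This reverses the inequality between $s$ and $\sigma$.

**Lemma 12.** There is a constant $\eta\in(0,1/4)$ such that w.h.p. $u^2+s^2\le\kappa^2\sigma^2$ at every safe time $t\le2\eta m$.

**Proof:** For a unit vector $a\in\mathbb R^3$, the variable $Y=a_0+a_1Z+a_2Z'$ has $\mathbb EY^2=1$ and $\mathbb EY^4\le3$. Since $(Y^2-K)_+\le Y^4/(4K)$, we have $\mathbb E\min(Y^2,K)\ge1-1/K$. Apply Lemma 8 to
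$$\varphi(z,g)=K-\min\big((a_0+a_1z+a_2g)^2,K\big).$$
As $N\ge(1-2\eta)m$, we obtain
$$\sum_{i\in S_t}(a_0+a_1z_i+a_2g_i)^2\ge m(1-1/K-2\eta K-o(1)).$$
Choose $K$ and then $\eta$ so that the right side exceeds $(1-\varepsilon/4)m$. By (11), the quadratic form on the left has trace at most $4m$. A finite net therefore gives the lower bound $(1-\varepsilon/2)m$ for all unit vectors at once. This is at least $(1+\varepsilon)n/2$, so (10) gives
$$n\sigma^2=\|\lambda^t\|^2\ge\frac{1+\varepsilon}2\,n\,(u^2+s^2+\sigma^2).\qquad\square$$

**Theorem 2.** *For fixed $\varepsilon>0$ and $(1/2+\varepsilon)n\le m\le n+1$ independent standard Gaussian points in $\mathbb R^n$, we have $p(m,n)\to0$ as $n\to\infty$.*

**Proof:** Choose $\beta\in(0.4,1/2)$ with $\beta>\kappa^2(1-\beta)$. Put $A=[n^\beta]$ and $A'=\{i\in A:i>|A|/2\}$. With $\eta$ from Lemma 12, let $T$ be the first integer in $[\eta m,2\eta m]$ that maximizes
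$$\min_{j\in S_t^A\setminus A}\lambda_j^{S_t^A}.$$
By Lemma 2, $T$ is $\mathcal F_A$-measurable. Apply Lemma 6 to $x=\lambda^{S_T^A}$.

Given $\mathcal F_A$ and on $\mathcal E_A$, each $\xi_i$ has variance $1+o(1)$, and each difference $\xi_i-\xi_j$ with $i\ne j$ has variance $2+o(1)$. The Sudakov–Fernique comparison with independent variables bounds the conditional mean of $\max_{i\in A'}(-\xi_i)$ below by $(1-o(1))\sqrt{2\log|A'|}$. By Gaussian concentration, w.h.p.
$$\min_{i\in A'}\xi_i\le-(\sqrt{2\beta}-o(1))\sqrt\ell .\tag{14}$$

Assume that (14), $\omega=1+o(1)$ and the conclusions of Lemmas 3, 4, 5, 7 and 12 hold. Suppose that HS is correct. Then every time is safe and $A\subset S_*$, so the two runs coincide and $x=\lambda^T$. We derive two incompatible bounds.

(I) *All coordinates of $x$ are at least $-C_0/\sqrt n$, for a constant $C_0$.* Suppose that $\min_j\lambda_j^t<-C_0/\sqrt n$ for every integer $t\in[\eta m,2\eta m]$. At these times $|S_t|=m-t\le(1-\eta/2)n$ and $\|\lambda^t-\lambda^{t+1}\|\ge C_0/\sqrt n$. Lemma 4 then gives
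$$R_t^2-R_{t+1}^2\ge cC_0^2,\qquad R_t^2\le Cn .$$
Summing over $t$ gives a contradiction if $C_0$ is large. By the choice of $T$, the bound therefore holds for the coordinates of $x$ outside $A$. It holds on $A$ too, since otherwise HS would delete a point of $A$ at time $T$.

(II) *Some coordinate of $x$ is at most $-c\sqrt{\ell/n}$.* By Lemma 12, $|u|,|s|\le\kappa\sigma$ at time $T$. So (10) gives $|x_i|\le C\sqrt\ell\,\sigma$, and
$$\|x_A\|\le C\sqrt{|A|\ell/n}\,\|x\|=o(\|x\|).$$
The right side of (8) is at most $C\ell n^{\beta-1/2}\|x\|=o(\|x\|)$. Hence $g_i=(1+o(1))\xi_i+o(1)$ on $A$.

On $A'$ we have $z_i=(\sqrt{2(1-\beta)}+o(1))\sqrt\ell$. For the index attaining the minimum in (14),
$$x_i\le\sigma\sqrt\ell\,\big(\kappa\sqrt{2(1-\beta)}-\sqrt{2\beta}+o(1)\big)\le-c\,\sigma\sqrt\ell .$$
Since $|S_T|\ge m/2$, Lemmas 4 and 3(d) give $\sigma\ge c/\sqrt n$. This proves (II), which contradicts (I) for large $n$. □

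### 3.6 Discarding points of small norm

**Theorem 3.** *For $2\le m\le n+1$ independent standard Gaussian points, start HS from the $\min(m,\lfloor n^{2/3}\rfloor)$ points of largest norm. With probability tending to 1 as $n\to\infty$, it outputs the center of the smallest circle enclosing all $m$ points.*

**Proof:** If $m\le n^{2/3}$, apply Lemmas 9 and 1(b). Otherwise $S_0=[n^{2/3}]$ is deterministic after relabeling, and it contains $S_*$ w.h.p. by Lemma 5. The proofs of Lemmas 1(b), 7 and 9 apply unchanged to this initial set, with $i$ restricted to $S_0$. Hence w.h.p. every time is safe. □

## 4 Problem of channel capacity

Consider a channel with positive rows in general position. The affine hull of any subset of the rows contains a unique positive distribution $Q$ for which $D(W^i\|Q)$ is constant on the subset [1]. The algorithm HC is HS with the barycentric coordinates of these distributions.

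We use a random version of the very noisy channel of [13]. Let $U$ be the uniform distribution on $n+1$ output symbols. Identify $\mathbb R^n$ isometrically with the subspace of $\mathbb R^{n+1}$ on which the coordinates sum to 0. For the Gaussian points of Chapter 3, put
$$W^i=U+\tau P^i,\qquad i=1,\dots,m .$$
Let $p_{\rm HC}(m,n,\tau)$ be the probability that these rows are positive and HC outputs the capacity-achieving output distribution.

**Lemma 13.** Fix points $P^1,\dots,P^m$ in general position. For every $S$, the barycentric coordinate of the equidistant distribution of $\{W^i:i\in S\}$ tends to $\lambda^S$ as $\tau\downarrow0$.

**Proof:** The function $\tau^{-2}D(U+\tau P\|U+\tau q)$ extends analytically to $\tau=0$, with value $(n+1)\|P-q\|^2/2$. Take $q$ in the affine hull of $\{P^i:i\in S\}$. At $\tau=0$, the equations of equal divergence become the nonsingular linear system defining $Q^S$. The claim follows from the implicit function theorem and the uniqueness of the equidistant distribution. □

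**Theorem 4.** *For $2\le m\le n+1$, we have $\lim_{\tau\downarrow0}p_{\rm HC}(m,n,\tau)=p(m,n)$. Consequently, for fixed $\varepsilon>0$,*
$$\lim_{n\to\infty}\lim_{\tau\downarrow0}p_{\rm HC}(m,n,\tau)=\begin{cases}1,&2\le m\le(1/2-\varepsilon)n,\\0,&(1/2+\varepsilon)n\le m\le n+1.\end{cases}$$

**Proof:** Almost surely the coordinates on each set of at least three points are nonzero and distinct, and on two points they equal $1/2$. By Lemma 13, HC and HS make the same deletions for all sufficiently small $\tau$.

Almost surely every $P^j$ with $j\notin S_*$ lies strictly inside the smallest enclosing circle, since otherwise $\lambda_j^{S_*\cup\{j\}}=0$. For small $\tau$, the equidistant distribution of the rows in $S_*$ therefore satisfies the condition in Section 1.2. So the optimal input distribution has support $S_*$.

As in Lemma 1(b), each algorithm is correct exactly when it retains $S_*$. Bounded convergence gives the first claim, and Theorems 1 and 2 give the second. □

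Lemma 13 also applies to Example 1, where $P^3$ and $P^4$ lie strictly inside the circle. For small $\tau$ it gives an invertible $4\times4$ channel whose first input has a negative coordinate, but has positive probability in the unique optimal input distribution.

## 5 Conclusion

For Gaussian points with $m\le n+1$, the probability that HS is exact has a sharp threshold at $m/n=1/2$. The same holds for HC in the very noisy limit. The coordinates outside a protected set determine the protected run, while the coordinates inside it retain independent randomness. This allowed us to analyze the whole sequence of deletions without computing the distribution of the surviving points. The results are asymptotic, and they do not predict the percentages observed in [1] for small dimensions.

## 6 Future works

1. Determine the width of the transition at $m=n/2$.
2. Count the wrong deletions. The informal calculation in the Introduction suggests $n^{1-1/(2\alpha)+o(1)}$ of them when $m/n\to\alpha\in(1/2,1)$. We have not proved this.
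3. Treat $m>n+1$ with the dimension lifting of [1].
4. Find the threshold for points in a cube, and for random channels that are not very noisy.
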